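\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\hloss}{\widehat{\ell}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rcoop}{R_T^{\mathrm{coop}}}

\title{Delay and Cooperation in Nonstochastic Bandits: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ agents that face the same $K$-armed nonstochastic bandit problem and relay their observations for up to $d$ hops in a graph $G$. Cesa-Bianchi, Gentile, Mansour, and Minora showed that their {\sc Exp3-Coop} algorithm, tuned locally by each agent, has average regret of order $\sqrt{(d+1+\frac{K}{N}\alpha)\,T\ln K}$ after $T$ rounds, where $\alpha$ is the independence number of the $d$-th power of $G$. We give a short, self-contained proof of this theorem, for the same algorithm and with explicit constants. The delay is paid for by the usual {\sc Exp3} potential, which telescopes a second time. The independence number arises by counting the winners of a coin-tossing race. The same two arguments also handle agents with individual delays, and a single agent with delayed losses.
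\end{abstract}

\section{Introduction}\label{s:intro}

Learners that work on the same task can save exploration by pooling what they observe. In a network, pooling takes time: a server that listens to more distant servers collects more observations, but older ones. \citet{CGMM16} quantified this trade-off for nonstochastic bandits. In their {\sc Exp3-Coop} algorithm, each of $N$ agents runs {\sc Exp3} \citep{ACFS02} on the feedback gathered within distance $d$, and tunes its own learning rate by a doubling trick. Their main theorem bounds the regret, averaged over the agents, by
\begin{equation}\label{e:goal}
\mathcal{O}\left(\sqrt{(\ln K)\Bigl(d+1+\frac{K}{N}\,\alpha(G_{\le d})\Bigr)T}+d\log T\right),
\end{equation}
up to additive terms that are independent of $T$ and polynomial in the other parameters. Here $\alpha(G_{\le d})$ is the independence number of the $d$-th power of the network. The delay is added to the price of bandit feedback, whereas a generic reduction would multiply the two.

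The difficulty is that a loss estimate is built from the probabilities of round $t$, but is applied to the distribution of round $t+d$. The standard analysis of {\sc Exp3} therefore produces ratios of probabilities from different rounds. The original proof controls them by two lemmas on the drift of the distributions, one of which is an induction requiring a small learning rate.

The simplest later proof we know is that of \citet{CCD24}, who work in a more general model with decreasing learning rates, and build on the single-agent analysis of \citet{GJ21}. Specialized to the present setting, that proof introduces an imaginary learner with one round of look-ahead, and bounds its regret by a theorem on follow-the-regularized-leader. It then compares the probabilities of the two learners. This creates products of estimates from different rounds, which are evaluated by conditioning $d$ rounds back and arguing that the pending observations are independent. Both proofs treat the network in the same way: they split the agents into two classes, solve an extremal problem for one class, and invoke an inequality from the theory of feedback graphs for the other.

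We prove (\ref{e:goal}) without any of these steps, using two observations.

First, let $W_t$ be the total unnormalized weight of an agent. During the $d$ rounds for which the feedback of round $t$ is in transit, a fraction $1-W_{t+d}/W_t\le\ln(W_t/W_{t+d})$ of this weight disappears. We charge that fraction the largest possible loss. The charges telescope, on every sample path, to at most $d$ times the usual {\sc Exp3} potential. The remaining weight is analyzed as if there were no delay. Because we do not renormalize it, it stays below the weight that was played, and no ratio between different rounds has to be controlled.

Second, fix an action and imagine that all agents keep drawing from their current distributions. The agents that draw this action strictly before all of their neighbors form an independent set. The expected size of this set bounds the variance term of the regret.

Together with a geometric sum for the doubling trick, these observations give the main theorem (Theorem~\ref{t:main} below). Its complete proof is in Appendices~\ref{a:prel} and~\ref{a:coop}, and uses no result from the literature.

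\section{Additional Related Work}\label{s:related}

Our ingredients have the following antecedents. The potential $\ln W_t$ and its second-order expansion are standard \citep{ACFS02}. That the monotonicity of the unnormalized weights can replace a multiplicative drift lemma was noticed by \citet{GJ21}, who use it to compare the real and the look-ahead learner. Bounding the sum of the relative weight losses by the potential is how \citet{GVW10} count the switches of their Shrinking Dartboard algorithm; see also \citet{BB00}. The connection between delay and movement goes back to \citet{M05}, and \citet{QJEZ26} turn it into a reduction for online convex optimization. Our race is a discrete, weighted version of the random-order proof of the Caro--Wei bound \citep{AS16}, and repeated draws also appear in the geometric resampling of \citet{NB13}. The inequality it yields sharpens a lemma of \citet{CGMM16}, which rests on \citet{MS11} and \citet{A17}. We have not seen the telescoping argument applied to delayed bandits, or the race applied to this variance term.

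Cooperative nonstochastic bandits were introduced by \citet{AK08}. With other algorithms, \citet{BM19} and \citet{YV23} bound the regret of each individual agent. For a single agent with variable delays, see \citet{TCS19}, \citet{ZS20}, and \citet{HC22}.

\section{Preliminaries}\label{s:prel}

We begin with one agent. Fix an action set $A=\{1,\dots,K\}$ with $K\ge2$, an integer delay $d\ge0$, a horizon $T$, and loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ chosen in advance. We write $\E_t$ for the expectation conditioned on everything that happens before round $t$.

In round $t$ the agent draws an action from a distribution $p_t$, which has positive entries and is determined by the earlier rounds. The round also produces indicators $B_t(i)$, telling whether $\ell_t(i)$ will be revealed to the agent. We assume $q_t(i)=\E_t[B_t(i)]\ge p_t(i)$, and define
\[
\hloss_t(i)=\frac{\ell_t(i)B_t(i)}{q_t(i)}
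\qquad\text{and}\qquad
S_t=\sum_{i\in A}\frac{p_t(i)}{q_t(i)}\le K~.
\]
Estimates are indexed by the round they refer to, so $\hloss_t$ is used at the end of round $t+d$. They are nonnegative and satisfy
\begin{equation}\label{e:moments}
\E_t\bigl[\hloss_t(i)\bigr]=\ell_t(i)~,\qquad
\E_t\bigl[\hloss_t(i)^2\bigr]\le\frac{1}{q_t(i)}~.
\end{equation}

To allow for restarts, let $J\subseteq\{1,\dots,T\}$ be a random, possibly empty, interval such that the event $t\in J$ is determined by the rounds before $t$. For a constant $\eta>0$ and all $t\ge1$, including $t>T$, put
\begin{equation}\label{e:weights}
w_t(i)=\exp\Bigl(-\eta\sum_{s\in J,\ s<t-d}\hloss_s(i)\Bigr)~,\qquad
W_t=\sum_{i\in A}w_t(i)~.
\end{equation}
We call $J$ a \emph{run with learning rate $\eta$} if $p_t=w_t/W_t$ for all $t\in J$. The next lemma is our whole analysis of the delay.

\begin{lemma}\label{l:run}
If $J$ is a run with learning rate $\eta>0$, then for every $k\in A$,
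\[
\E\left[\sum_{t\in J}\bigl(\langle p_t,\ell_t\rangle-\ell_t(k)\bigr)\right]
\le\Bigl(d+\frac1\eta\Bigr)(\ln K)\,\Pr(J\ne\emptyset)
+\eta\,\E\left[\sum_{t\in J}\Bigl(d\,\ell_t(k)+\frac{S_t}{2}\Bigr)\right].
\]
\end{lemma}

\section{The Cooperative Setting}\label{s:coop}

We now recall the model of \citet{CGMM16}. The agents are the $N$ vertices of an undirected graph $G=(V,E)$. In round $t$, each agent $v$ draws an action $I_t(v)$ from its distribution $p_t(\cdot,v)$, independently of the other agents given the past, and pays $\ell_t(I_t(v))$. Its action, loss, and distribution then travel one edge per round, for $d$ rounds.

Let $N_{\le d}(v)$ be the set of agents within distance $d$ of $v$, including $v$. By the end of round $t+d$, agent $v$ holds the round-$t$ data of all of them. Let $G_{\le d}$ join any two distinct agents at distance at most $d$, and let $\alpha(G_{\le d})$ be the largest size of an independent set in this graph. Performance is measured by the average welfare regret
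\[
\Rcoop=\frac1N\sum_{v\in V}\E\left[\sum_{t=1}^T\ell_t\bigl(I_t(v)\bigr)\right]-\min_{k\in A}\sum_{t=1}^T\ell_t(k)~.
\]

\subsection{The Exp3-Coop algorithm}\label{s:alg}

In {\sc Exp3-Coop}, each agent $v$ behaves as in Section~\ref{s:prel}, with
\begin{equation}\label{e:coop}
B_t(i,v)=\Ind{\exists u\in N_{\le d}(v):I_t(u)=i}~,\qquad
q_t(i,v)=1-\prod_{u\in N_{\le d}(v)}\bigl(1-p_t(i,u)\bigr)~.
\end{equation}
With a fixed learning rate, the whole game is a single run. (The original description rescales the weights in every round, which does not change the distributions.)

\begin{theorem}\label{t:fixed}
If all agents run {\sc Exp3-Coop} with delay $d$ and any common learning rate $\eta>0$, then
\[
\Rcoop\le\Bigl(d+\frac1\eta\Bigr)\ln K+\eta\Bigl(d+\frac12+\frac{K}{2N}\,\alpha(G_{\le d})\Bigr)T~.
\]
\end{theorem}

The best $\eta$ depends on $N$ and $\alpha(G_{\le d})$, which the agents do not know. The doubling trick of \citet{CGMM16} avoids this dependence. Set
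\[
r_0=\Bigl\lceil\log_2\bigl(e^2K^2(d+1)^2\ln K\bigr)\Bigr\rceil~,\qquad
\eta_r=\sqrt{\frac{\ln K}{2^r}}~,\qquad
C_t(v)=d+\frac e2\,S_t(v)~,
\]
with $C_t(v)=0$ for $t\le0$. Each agent $v$ goes through its own phases $r=r_0,r_0+1,\dots$, where phase $r$ is a fresh run with learning rate $\eta_r$. At the end of round $t$, the agent computes $Q_t(v)=C_{t-d}(v)$. If the sum of $Q_s(v)$ over the rounds $s$ of the current phase now exceeds $2^r$, then phase $r+1$ starts in round $t+1$.

\begin{theorem}[Main theorem]\label{t:main}
If all agents run {\sc Exp3-Coop} with delay $d$ and the above doubling trick, then for every $T\ge1$,
\[
\Rcoop\le17\sqrt{(\ln K)\Bigl(d+1+\frac KN\,\alpha(G_{\le d})\Bigr)T}+40K(d+1)\ln K~.
\]
In particular, (\ref{e:goal}) holds.
\end{theorem}

\begin{remark}\label{r:restart}
We take a restart to discard the estimates that are still in transit. If they are applied to the new weights instead, the same proof works and the bound grows by at most $2d\log_2(T+1)$; see the end of Appendix~\ref{a:coop}. Thus (\ref{e:goal}) holds under either reading of the algorithm.
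\end{remark}

\begin{remark}
For a fixed $\eta\le1/(Ke(d+1))$, \citet{CGMM16} prove the bound
\[
2d+\frac{\ln K}{\eta}+\eta\Bigl(3(d+1)+\frac{e}{1-e^{-1}}\,\frac{K}{2N}\,\alpha(G_{\le d})\Bigr)T~.
\]
This follows from Theorem~\ref{t:fixed} when $\ln K\le\eta T$, since then $d\ln K\le\eta dT$. Otherwise it follows from $\Rcoop\le T<(\ln K)/\eta$.
\end{remark}

\section{Extensions: Individual Parameters}\label{s:indiv}

This section is not needed for the main theorem. \citet{CGMM16} also let each agent have its own delay $d(v)$ and its own time-to-live $ttl(v)$ for outgoing messages. These parameters define a directed graph $G_{\cP}$, with an arc from $u$ to $v$ whenever their distance in $G$ is at most $\min\{d(v),ttl(u)\}$. Its independence number $\alpha(G_{\cP})$ ignores the orientation and the self-loops.

Their algorithm for this setting, {\sc Exp3-Coop2}, uses (\ref{e:coop}) with the in-neighborhood of $v$ in $G_{\cP}$, which contains $v$, in place of $N_{\le d}(v)$. It also puts a floor under the probabilities. Dropping $v$ from the notation and setting $\hloss_s=0$ for $s\le0$, it starts from the uniform $p_1$ and computes
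\begin{equation}\label{e:floor}
p_{t+1}(i)=\frac{1}{P_t}\max\left\{\frac{p_t(i)\,e^{-\eta\hloss_{t-d}(i)}}{Z_t},\ \frac{\delta}{K}\right\},\qquad
Z_t=\sum_{j\in A}p_t(j)\,e^{-\eta\hloss_{t-d}(j)}~,
\end{equation}
where $P_t\in[1,1+\delta]$ is the normalizing constant.

\begin{theorem}\label{t:indiv}
Let $\bar d=\frac1N\sum_{v\in V}d(v)$. With $\delta=1/T$ and any $\eta>0$, {\sc Exp3-Coop2} satisfies
\[
\Rcoop\le\Bigl(\bar d+\frac1\eta\Bigr)(4+\ln K)+\eta\Bigl(\bar d+1+\frac KN\,\alpha(G_{\cP})\log_2(4NKT)\Bigr)T~.
\]
\end{theorem}

This is an explicit form of their fixed-rate bound. The summand $1$ does not affect the order: the agents with $d(v)=0$ form an independent set, so $\bar d+\alpha(G_{\cP})/N\ge1$.

\section{A Single Agent with Delayed Losses}\label{s:single}

For $N=1$ the algorithm is {\sc Exp3}, updated whenever a loss arrives. Write $R_T$ for its regret and $L^*=\min_{k}\sum_{t\le T}\ell_t(k)$.

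\begin{corollary}\label{c:single}
With delay $d$ and any $\eta>0$,
\[
R_T\le\Bigl(d+\frac1\eta\Bigr)\ln K+\eta\Bigl(dL^*+\frac{KT}{2}\Bigr)~.
\]
A suitable choice of $\eta$ gives $R_T\le3\sqrt{(d+K/2)\,T\ln K}$.
\end{corollary}

\citet{CGMM16} complement this rate with a lower bound, which we do not reprove. Bounds in which the delay multiplies only the loss of the best action were obtained for more elaborate algorithms by \citet{GJ21} and \citet{HC22}.

\section{Conclusions}\label{s:conc}

Each term of the cooperative regret bound has a direct explanation. The delay changes the coefficient of the {\sc Exp3} potential from $1/\eta$ to $1/\eta+d$, and the independence number caps the number of agents that can win a race against their neighbors. The proof leaves two questions.
\begin{enumerate}
\item The race only controls a sum over the agents. Do the individual regret bounds of \citet{BM19} have an equally short proof?
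\item The potential telescopes because the learning rate is constant within a run. Can the argument cover decreasing rates and variable delays without becoming longer?
\end{enumerate}

\appendix

\section{Proofs from Section~\ref{s:prel}}\label{a:prel}

\begin{proof}[Proof of Lemma~\ref{l:run}]
Fix $t$ and work on the event $t\in J$. Since $w_{t+d}(i)\le w_t(i)$ and $\ell_t(i)\le1$,
\begin{equation}\label{e:lost}
\langle w_t,\ell_t\rangle\le(W_t-W_{t+d})+\langle w_{t+d},\ell_t\rangle~.
\end{equation}
By (\ref{e:weights}), the vector $w_{t+d}$ involves only the rounds before $t$. Using $1-e^{-x}\ge x-x^2/2$ for $x\ge0$, then (\ref{e:moments}), and once more $w_{t+d}(i)\le w_t(i)$, we get
\begin{equation}\label{e:kept}
\E_t[W_{t+d}-W_{t+d+1}]
=\sum_{i\in A}w_{t+d}(i)\,\E_t\Bigl[1-e^{-\eta\hloss_t(i)}\Bigr]
\ge\eta\,\langle w_{t+d},\ell_t\rangle-\frac{\eta^2}{2}\sum_{i\in A}\frac{w_t(i)}{q_t(i)}~.
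\end{equation}
Substitute (\ref{e:kept}) into (\ref{e:lost}) and divide by $W_t$. As $W_t\ge W_{t+d}\ge W_{t+d+1}$ and $1-x\le\ln(1/x)$,
\begin{align*}
\langle p_t,\ell_t\rangle
&\le\frac{W_t-W_{t+d}}{W_t}+\frac1\eta\,\E_t\left[\frac{W_{t+d}-W_{t+d+1}}{W_t}\right]+\frac\eta2\,S_t\\
&\le\ln\frac{W_t}{W_{t+d}}+\frac1\eta\,\E_t\left[\ln\frac{W_{t+d}}{W_{t+d+1}}\right]+\frac\eta2\,S_t~.
\end{align*}
Sum over $t\in J$ and take expectations. This removes $\E_t$, because the event $t\in J$ is determined before round $t$. Each of the nonnegative increments $\ln(W_s/W_{s+1})$, $1\le s\le T+d$, is counted at most $d$ times by the first logarithm and at most once by the second. Hence
\begin{equation}\label{e:potential}
\E\left[\sum_{t\in J}\langle p_t,\ell_t\rangle\right]
\le\Bigl(d+\frac1\eta\Bigr)\E\left[\ln\frac{W_1}{W_{T+d+1}}\right]+\frac\eta2\,\E\left[\sum_{t\in J}S_t\right].
\end{equation}
The logarithm is zero if $J$ is empty. Otherwise, $W_1=K$ and $W_{T+d+1}\ge w_{T+d+1}(k)$ show that it is at most $\ln K+\eta\sum_{t\in J}\hloss_t(k)$. By (\ref{e:moments}), its expectation is therefore at most
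\[
(\ln K)\,\Pr(J\ne\emptyset)+\eta\,\E\left[\sum_{t\in J}\ell_t(k)\right].
\]
Inserting this into (\ref{e:potential}) proves the lemma.
\end{proof}

\section{Proofs from Section~\ref{s:alg}}\label{a:coop}

The network enters only through the following lemma.

\begin{lemma}\label{l:race}
Let $H$ be an undirected graph on $V$, and let $\cN(v)$ consist of $v$ and its neighbors. Given numbers $p(v)\in(0,1]$, set $q(v)=1-\prod_{u\in\cN(v)}(1-p(u))$. Then
\[
\sum_{v\in V}\frac{p(v)}{q(v)}\le\alpha(H)+\sum_{v\in V}p(v)~.
\]
\end{lemma}

\begin{proof}
At each step $1,2,\dots$, every vertex $v$ tosses an independent coin that shows heads with probability $p(v)$. A vertex \emph{wins} if its first head comes strictly before that of each of its neighbors. Adjacent vertices cannot both win, so there are at most $\alpha(H)$ winners. Vertex $v$ wins when, for some $n\ge0$, all coins in $\cN(v)$ show tails for $n$ steps and then only that of $v$ shows heads. Thus
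\[
\Pr(v\text{ wins})
=\sum_{n\ge0}\bigl(1-q(v)\bigr)^n\,p(v)\prod_{u\in\cN(v)\setminus\{v\}}\bigl(1-p(u)\bigr)
\ge\frac{p(v)\bigl(1-q(v)\bigr)}{q(v)}
=\frac{p(v)}{q(v)}-p(v)~.
\]
Sum over $v$.
\end{proof}

Apply the lemma to $G_{\le d}$ with $p(v)=p_t(i,v)$, and sum over the actions $i$. This gives, in every round and on every sample path,
\begin{equation}\label{e:average}
\frac1N\sum_{v\in V}S_t(v)\le1+\frac KN\,\alpha(G_{\le d})~.
\end{equation}
From now on, $k$ is an action of smallest total loss. The regret of an agent is then $\E\bigl[\sum_{t\le T}(\langle p_t,\ell_t\rangle-\ell_t(k))\bigr]$.

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
Apply Lemma~\ref{l:run} to each agent with $J=\{1,\dots,T\}$, bound $\ell_t(k)$ by $1$, and average using (\ref{e:average}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix an agent and drop it from the notation. Since $C_t\le d+eK/2\le(d+1)eK/2$, the choice of $r_0$ ensures that, for all $r\ge r_0$,
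\begin{equation}\label{e:rzero}
d\le\frac{1}{2\eta_r}\qquad\text{and}\qquad(d+1)\,C_t\le2^{r-1}~.
\end{equation}
Let $J_r$ be the set of rounds $t\le T$ in phase $r$. The phase of a round is decided before that round, so $J_r$ is a run. If $J_r=\{a,\dots,b\}$, then the threshold was not exceeded before round $b$, whence $\sum_{t=a}^{b-d-1}C_t\le2^r$. Adding the at most $d+1$ remaining terms gives $\sum_{t\in J_r}C_t\le\frac32\,2^r$. Because $d\,\ell_t(k)+S_t/2\le C_t$, Lemma~\ref{l:run} bounds the expected regret in phase $r$ by
\[
\left(\frac{3\ln K}{2\eta_r}+\frac32\,\eta_r2^r\right)\Pr(J_r\ne\emptyset)=3\sqrt{2^r\ln K}\ \Pr(J_r\ne\emptyset)~.
\]
Let $\rho$ be the phase of round $T$. Summing the geometric series over $r\le\rho$, the regret of the agent is at most $c\,\E\bigl[\sqrt{2^\rho\ln K}\bigr]$, where $c=3(2+\sqrt2)$. Either $\rho=r_0$, or the threshold $2^{\rho-1}$ was exceeded. In both cases
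\begin{equation}\label{e:last}
2^\rho\le2^{r_0}+2\sum_{t=1}^TC_t~.
\end{equation}
By (\ref{e:average}), the average of $2C_t(v)$ over the agents is at most $e\bigl(d+1+\frac KN\alpha(G_{\le d})\bigr)$. Concavity of the square root now yields
\[
\Rcoop\le c\sqrt{2^{r_0}\ln K}+c\sqrt{e\,(\ln K)\Bigl(d+1+\frac KN\,\alpha(G_{\le d})\Bigr)T}~.
\]
Finally, $2^{r_0}\le2e^2K^2(d+1)^2\ln K$, while $c\,e\sqrt2<40$ and $c\sqrt e<17$.
\end{proof}

This completes the proof of the main theorem. We next check the other restart convention.

\begin{proof}[Proof of Remark~\ref{r:restart}]
Suppose that a phase starting in round $a$ also includes the rounds $s\ge1$ with $a-d\le s<a$ in the sum (\ref{e:weights}). The derivation of (\ref{e:potential}) is unchanged. The last step of Lemma~\ref{l:run} adds the expectation of $(1+\eta_rd)\sum_s\hloss_s(k)$, summed over these rounds. Whether a phase starts in round $a$ depends only on $C_1,\dots,C_{a-d-1}$, and so is determined before round $a-d$. Given this event, each additional estimate has mean at most $1$, so a restart costs at most $2d$. By (\ref{e:rzero}) and (\ref{e:last}), $2^\rho\le2^{r_0}(T+1)$. Hence there are at most $\log_2(T+1)$ restarts.
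\end{proof}

\section{Proofs from Section~\ref{s:indiv}}\label{a:indiv}

In a directed graph we ask the winner of the race for a margin. Inequalities of the following kind were proved by \citet{ACDK15,A17} by discretizing the weights and replacing the vertices with cliques.

\begin{lemma}\label{l:directed}
In the setting of Lemma~\ref{l:race}, let $H$ be directed, and let $\cN(v)$ consist of $v$ and its in-neighbors. Then
\[
\sum_{v\in V}\frac{p(v)}{2q(v)}\le\alpha(H)\log_2\left(\sum_{v\in V}\frac{2}{p(v)}\right)+\sum_{v\in V}p(v)~.
\]
\end{lemma}

\begin{proof}
Let $\tau(v)$ be the step of the first head of $v$. Now $v$ wins if $\tau(u)>2\tau(v)$ for all $u\in\cN(v)\setminus\{v\}$. For each $j\ge0$, the winners with $2^j\le\tau(v)<2^{j+1}$ form an independent set. So there are at most $\alpha(H)\log_2\bigl(2\sum_v\tau(v)\bigr)$ winners. By Jensen's inequality and $\E[\tau(v)]=1/p(v)$, their expected number is at most the first term of the claimed bound. On the other hand, writing $p=p(v)$ and $q=q(v)$,
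\[
\Pr(v\text{ wins})
=\sum_{n\ge1}p(1-p)^{n-1}\!\!\prod_{u\in\cN(v)\setminus\{v\}}\!\!\bigl(1-p(u)\bigr)^{2n}
\ge p\sum_{n\ge1}(1-q)^{2n}
\ge\frac{p(1-q)^2}{2q}\ge\frac{p}{2q}-p~.
\]
Sum over $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:indiv}]
Fix an agent $v$ and write $d=d(v)$. With $p_t$ and $Z_t$ given by (\ref{e:floor}), define $W_1=K$, $W_{t+1}=W_tZ_t/(1+\delta)$ for $t\le T+d$, and $w_t=W_t\,p_t$. Then
\[
w_{t+1}(i)=\frac{\max\bigl\{w_t(i)\,e^{-\eta\hloss_{t-d}(i)},\ W_tZ_t\,\delta/K\bigr\}}{(1+\delta)P_t}~.
\]
From $Z_t\le1\le P_t\le1+\delta$ and $p_t(i)\ge\delta/(K(1+\delta))$, we obtain
\[
e^{-2\delta-\eta\hloss_{t-d}(i)}\,w_t(i)\le w_{t+1}(i)\le w_t(i)
\qquad\text{and}\qquad
W_{t+1}\le\sum_{i\in A}w_t(i)\,e^{-\eta\hloss_{t-d}(i)}~.
\]
Moreover, $w_{t+d}$ still involves only the rounds before $t$. So (\ref{e:lost}) holds, (\ref{e:kept}) holds with $\ge$ in place of its equality, and (\ref{e:potential}) follows with $J=\{1,\dots,T\}$. For $d\le T$, the lower bound on $w_{t+1}(k)$ and $2\delta(T+d)\le4$ give
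\[
\ln\frac{W_1}{W_{T+d+1}}\le4+\ln K+\eta\sum_{t=1}^T\hloss_t(k)~.
\]
The regret of $v$ is therefore at most
\[
\Bigl(d+\frac1\eta\Bigr)(4+\ln K)+\eta\,\E\left[\sum_{t=1}^T\Bigl(d+\frac{S_t(v)}{2}\Bigr)\right],
\]
and for $d>T$ this bound is trivial. Since $1/p_t(i,v)\le2KT$, Lemma~\ref{l:directed} gives
\[
\frac1N\sum_{v\in V}\frac{S_t(v)}{2}\le1+\frac KN\,\alpha(G_{\cP})\log_2(4NKT)~.
\]
Averaging over the agents finishes the proof.
\end{proof}

\section{Proofs from Section~\ref{s:single}}\label{a:single}

\begin{proof}[Proof of Corollary~\ref{c:single}]
Here $q_t=p_t$, so $S_t=K$, and the first claim is Lemma~\ref{l:run} with $J=\{1,\dots,T\}$. Using $L^*\le T$ and $\eta=\sqrt{(\ln K)/((d+K/2)T)}$, we get
\[
R_T\le d\ln K+2\sqrt{(d+K/2)\,T\ln K}~.
\]
If $d\ln K\le T$, the first term is at most $\sqrt{dT\ln K}$. If not, then $R_T\le T\le\sqrt{dT\ln K}$.
\end{proof}

\end{document}
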